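# Second Order Tail Asymptotics for the Number of Customers in the $M/G/c$ Retrial Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-server queue with power-law service times, retrials change the tail probability of the queue length only at relative order $1/j$. We study any number $c$ of servers, for continuous service time distributions with tail $\kappa t^{-a}(1+\kappa'/t+o(1/t))$, $a>2$. At every stable load $\rho\ne c-1$ we obtain a two-term expansion of the probability that more than $j$ customers are present, both for the retrial queue and for the standard $M/G/c$ queue. With retrials, the relative scale of the second term is $1/j$ for $\rho<1$, $(\log j)/j$ for non-integer $\rho>1$, and $j^{-1/2}$ for integer $\rho\le c-2$. At $\rho=c-1$ we obtain the leading term only, and it depends on the retrial rate. For these service times, the queues with and without retrials therefore have equivalent tails if and only if $\rho\neq c-1$.

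## 1 Introduction

No closed form is known for the stationary distribution of a queue with several servers and general service times, so its tail has to be described asymptotically. The second term of an expansion measures the accuracy of the first. It is also where finer features of a model, such as retrials, usually become visible.

In the $M/G/c$ retrial queue, customers arrive in a Poisson stream at $c$ identical servers. A customer who finds a free server begins service. A customer who does not joins the orbit, and tries again after independent exponential times of rate $\mu$ until a server is found free. Service times are i.i.d. with distribution $F$, tail $\bar F=1-F$ and second moment $\beta_2$. We take the mean service time as the unit of time, so the arrival rate equals the load $\rho$, and we assume $0<\rho<c$. Let $L_\mu$ be the stationary number of customers in the system. The value $\mu=\infty$, with $1/\mu=0$, denotes the standard queue.

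For one server and heavy-tailed service times, the equivalence theorem $P\{L_\mu>j\}\sim P\{L_\infty>j\}$ was proved by Shang, Liu and Li (2006) [13] and extended by Masuyama (2014) [12]. Liu, Min and Zhao (2018) [10] found the asymptotics of the difference of the two tails. Liu and Zhao (2018) [11], the starting point of this paper, obtained a two-term expansion of $P\{L_\mu>j\}$, using results of Willekens and Teugels (1992) [15]. Their proof rests on an explicit stochastic decomposition, which is not available for several servers.

The multi-server literature on heavy tails concerns the first order behaviour of the waiting time without retrials. Following conjectures of Whitt (2000) [14], Foss and Korshunov treated non-integer loads. They found exact asymptotics for two servers (2006) [6], and the order of magnitude for any number of servers (2012) [7]. Blanchet and Murthy (2015) [3] found the order of magnitude for $c=2$, $\rho=1$. We know of no second order expansion for a heavy-tailed $M/G/c$ queue with $c\ge2$, with or without retrials. We derive such expansions under the following assumption.

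**Assumption A.** *$F$ is continuous, and for some $a>2$, $\kappa>0$ and real $\omega$,*
$$\bar F(t)=\kappa t^{-a}\bigl(1+a\omega/t+o(1/t)\bigr),\qquad t\to\infty .$$

Equivalently, $\bar F(t)=\kappa(t-\omega+o(1))^{-a}$. Examples, with tail index above 2, are the Pareto, Lomax and folded Student distributions, and the Burr and Hall/Weiss distributions of [11] with $w\ge1$.

Put
$$k=\lceil\rho\rceil-1,\quad \theta=\rho-k\in(0,1],\quad d=c-k,\quad \alpha=d(a-1),\quad \delta=1+\frac{2}{\mu\beta_2}.$$
Thus $d$ is the least number of servers that must be blocked to overload the others. If they are blocked for times $r=(r_1,\dots,r_d)$, the orbit follows the concave path
$$f(t,r)=\theta t-\sum_{i=1}^d(t-r_i)^+$$
until time $U(r)=\sup\{t:f(t,r)>0\}\le\sum r_i/(c-\rho)$. Let $Z_1,\dots,Z_d$ be independent with $P\{Z_i>x\}=(1+x)^{1-a}$, and define
$$C_0=\frac{(\alpha-1)\theta^\alpha}{d!}\Bigl(\frac{\rho\kappa}{a-1}\Bigr)^dE\,U(Z_1,\dots,Z_d),\qquad \Theta_\delta(x)=(2\rho\beta_2)^x\,\frac{\Gamma(\delta/2+x)}{\Gamma(\delta/2)} .$$

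**Theorem 1.** *Let $c\ge1$, $0<\rho<c$ and $0<\mu\le\infty$. Under Assumption A,*
$$P\{L_\mu>j\}=C_0\,j^{-\alpha}\bigl(1+\Delta_L(j)\bigr),$$
*where $\Delta_L(j)$ behaves as follows as $j\to\infty$.*

*(i) If $\rho<1$, or if $\mu=\infty$ and $\rho$ is not an integer, then*
$$\Delta_L(j)=c_L/j+o(1/j).$$

*(ii) If $\rho>1$ is not an integer and $\mu<\infty$, then*
$$\Delta_L(j)\sim\frac{\alpha k}{\mu\theta}\,\frac{\log j}{j}.$$

*(iii) If $\rho\in\{1,\dots,c-2\}$, then*
$$\Delta_L(j)\sim c_B\,\Theta_\delta(1/2)\,j^{-1/2}.$$

*(iv) If $\rho=c-1$, then*
$$\Delta_L(j)\to\frac{\rho\kappa\,\Theta_\delta(a-1)}{(a-1)C_0}.$$

*The constant $c_L$ is given in (6.4). The constant $c_B>0$ is given in (6.5) and depends only on $a$, $c$ and $\rho$.*

For $x>0$, $\Theta_\delta(x)$ is strictly increasing in $\delta$. This gives the range of validity of the equivalence theorem.

**Corollary 1.1.** *Under Assumption A, with $0<\rho<c$ and $\mu<\infty$, we have $P\{L_\mu>j\}\sim P\{L_\infty>j\}$ if and only if $\rho\ne c-1$.*

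**Remark 1.1.** When the orbit holds $q$ customers, a server loses about $1/(\mu q)$ time units between services. If $k\ge1$ servers keep working while the orbit grows linearly, these losses add up to the logarithm in (ii). At an integer load, $d-1$ blocked servers leave the others critically loaded, and the losses turn the orbit into a Bessel process of dimension $\delta$. This gives a head start of order $\sqrt j$ in (iii). In (iv), one service of length about $j^2$ lets the Bessel process itself reach level $j$.

The principle of several big jumps is from [7, 14], and the role of a service of length $j^2$ was discovered in [3]. Bessel limits for a drift of order $1/q$ go back to Lamperti (1962) [9]. The number $\delta$ also appears in the heavy-traffic limit of the $M/G/1$ retrial queue; see Falin and Templeton (1997) [5].

Section 2 contains preliminaries and Section 3 analyses idle times. Section 4 reduces the problem to $d$ long services, and Section 5 expands the time that they keep the system above level $j$. Section 6 completes the proof of Theorem 1. Section 7 gives remarks and numerical values.

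## 2 Preliminary

For $0\le n\le c$, the *$n$-server system* is the same model with $n$ servers. A service time is drawn when the service starts. A state $\xi=(q;r_1,\dots,r_n)$ lists the orbit size and the residual service times, with $r_i=0$ for an idle server. We use the following notation.

- $|\xi|=q+\sum r_i$, and $r_{(1)}\ge r_{(2)}\ge\cdots$ are the ordered residual times, padded with zeros.
- $\xi\oplus x$ is $\xi$ with additional servers whose residual times are given by $x$.
- $Q(t)$ is the orbit size, $R(t)$ the sum of the residual times, $Y=Q+R$, and $L(t)$ the number of customers.
- $I(t)$ is the number of idle servers, and $\mathcal I(t)=\int_0^tI(v)\,dv$.
- $A(t)$ and $B(t)$ count the arrivals and the service starts in $(0,t]$.
- $m=d-1$.

Fix $2<p<\min(a,4)$ and $1<p_0<p/2$. The letter $p'$ denotes an arbitrarily large moment order. Constants $C$ may depend on the model and on $p'$.

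Put $u=j^{1-\eta}$, where $\eta>0$ is sufficiently small in terms of $a$, $c$ and $p_0$. In particular $\bar F(u)=o(j^{-2})$. In the *truncated system*, with law $\tilde P$, new service times are conditioned to be at most $u$. Their mean is $1-o(1/j)$. A quantity is *negligible* if it is $O(j^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has uniformly negligible probability. We use standard renewal theory and Palm calculus as in [1, 2].

### 2.1 Moment bounds

After any stopping time $v$, the number of starts is stochastically bounded by a sum of $c$ independent renewal counts. Hence, conditionally on the past,
$$\|B(v+t)-B(v)\|_{p'}\le C(1+t).\tag{2.1}$$
If $S_1,S_2,\dots$ are the successive service times, then
$$Y(t)=|\xi|+(\rho-n)t+\mathcal I(t)+M(t),\qquad M(t)=A(t)-\rho t+\sum_{i\le B(t)}(S_i-1).\tag{2.2}$$
In the truncated system we centre the $S_i$ at their own mean. This adds to (2.2) a nonincreasing term of size $o(B(t)/j)$.

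For $\mu<\infty$, the compensator of $B$ is $\hat B(t)=\int_0^t(\rho+\mu Q)1\{I>0\}\,dv$. For $\mu=\infty$ put $\hat B=B$. Let $0<\epsilon\le1$. While $Q>c/(\mu\epsilon)$,
$$d\mathcal I\le\epsilon\,d\hat B=\epsilon\,\bigl(dA-dQ-d(B-\hat B)\bigr).$$

Let $Y^\circ,R^\circ$ be $Y,R$ without the remainders of the initial services, and let $n(w)=\#\{i:r_i\le w\}$. Apply (2.2) from the last time before $t$ at which $Q\le c/(\mu\epsilon)$, or from time $0$ if there is none. This gives
$$Y^\circ(t)\le\frac C\epsilon+\sup_{v\le t}\Bigl\{(1+\epsilon)q1\{v=0\}+R^\circ(v)+\int_v^t\bigl((1+\epsilon)\rho-n(w)\bigr)dw+M_\epsilon(t)-M_\epsilon(v)\Bigr\},\tag{2.3}$$
where $M_\epsilon=M+\epsilon(A-\rho t)-\epsilon(B-\hat B)$ is a martingale.

By (2.1) and the Burkholder–Rosenthal inequality,
$$\Bigl\|\sup_{w\le t}|M_\epsilon(v+w)-M_\epsilon(v)|\Bigr\|_p\le C\sqrt{1+t}.\tag{2.4}$$
In the truncated system the $L^{p'}$ norm is also at most $C(\sqrt t+u)$. For fixed $\gamma>0$, splitting $t-v$ into dyadic ranges gives
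$$P\Bigl\{\sup_{v\le t}\bigl(M_\epsilon(t)-M_\epsilon(v)-\gamma(t-v)\bigr)>x\Bigr\}\le Cx^{-p/2}.\tag{2.5}$$
In the truncated system the supremum in (2.5) has $L^{p'}$ norm $O(u)$.

**Lemma 2.1.** *(a) If $n>\rho$, then $\|Y(t)\|_{p_0}\le C(1+|\xi|)$ for all $t$.*

*(b) If $n\le\rho$, then $\|\mathcal I(t)\|_p\le C(\sqrt{1+t}+q/\sqrt{1+t})$. For $t\le j$ this also holds in the truncated system.*

**Proof.** (a) Fix $\epsilon$ with $(1+\epsilon)\rho-n=-2\gamma<0$. The integral in (2.3) is at most $|\xi|-2\gamma(t-v)$. Half of this drift controls the martingale, by (2.5). If $R^\circ(v)-\gamma(t-v)>x$ for some $v$, then a service started at some time $w\le t$ is longer than $(x+t-w)/C$. By (2.1), this has probability $O(x^{1-a})$. Finally, $p_0<p/2<a-1$.

(b) Take $\epsilon=(1+t)^{-1/2}$. The integrand in (2.3) is nonnegative, so the integral is largest at $v=0$. Also
$$\Bigl\|\sup_{v\le t}R^\circ(v)\Bigr\|_p\le c\Bigl(E\sum_{i\le B(t)}S_i^p\Bigr)^{1/p}\le C(1+t)^{1/p}.\tag{2.6}$$
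Now compare (2.3) with (2.2) and use (2.4). ∎

Let $n>\rho$. From a bounded set of states, the system empties in bounded time with probability bounded below. By Lemma 2.1(a), the empty state is therefore positive recurrent, and its hitting time is tight uniformly for bounded $|\xi|$. Let $\bar q_n$ be the stationary mean orbit size.

At a service start, the *state left behind* consists of the remaining orbit and the other $n-1$ servers. Let $\pi_n$ be its law at a typical start. By level crossing and PASTA, the orbit size has its stationary law under $\pi_n$.

### 2.2 Successive long services

Let $\mathcal K(\xi;db,d\zeta)$ be the expected number of starts, from initial state $\xi$, that occur at a time in $db$ and leave behind a state in $d\zeta$. For $0\le n\le c-1$, define a measure on $b=(b_1,\dots,b_n)$ and $\zeta=\zeta_n$ by
$$\Pi_n(db,d\zeta)=\int_{\zeta_0,\dots,\zeta_{n-1}}\pi_c(d\zeta_0)\prod_{i=1}^n\mathcal K(\zeta_{i-1};db_i,d\zeta_i).$$
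The $i$th factor refers to the $(c-i)$-server system. Put $s_i=b_i+\dots+b_n$.

**Lemma 2.2.** *Let $\Phi(r_1,\dots,r_n;\zeta)\ge0$ be symmetric in $r$. Sum $\Phi$ over all sets of $n$ busy servers of a state, with $r$ their residual times and $\zeta$ the rest of the state. The $\pi_c$-mean of this sum is*
$$\int\Pi_n(db,d\zeta)\int_{x_i>s_i}\Phi(x_1-s_1,\dots,x_n-s_n;\zeta)\prod_{i=1}^nF(dx_i).$$

**Proof.** The sum runs over chains of $n+1$ starts such that the first $n$ services are in progress at the last start. By stationarity, we may index these chains by their first start instead of their last. While a chosen service lasts, the remaining servers evolve as a system with one server fewer, independently of its length. The $b_i$ are the gaps between the chosen starts, and the $s_i$ are the ages of the chosen services. ∎

**Lemma 2.3.** *(a) The $\Pi_n$-mass of a unit cube in $b$ is bounded. For $0\le\gamma\le p_0$, its mass with weight $(1+|\zeta|)^\gamma$ is at most $C$ if $c-n>\rho$, and at most $C(1+b_n)^{\gamma/2}$ if $c-n=\rho$.*

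*(b) $\pi_c\{r_{(n)}>x\}\le Cx^{-n(a-1)}$.*

*(c) Let $c-n>\rho$, let $\phi$ be continuous with compact support, and let $|\psi(\zeta)|\le C(1+|\zeta|)$. Then*
$$j^{-n}\int\phi(b/j)\psi(\zeta)\,d\Pi_n\to\rho^n\int\phi\,db\int\psi\,d\pi_{c-n}.$$

**Proof.** By (2.1), the expected sum of $(1+|\zeta|)^\gamma$ over the starts in $[t,t+1]$ is at most $CE(1+Y(t))^\gamma$. Lemma 2.1 and (2.2) bound this by $C(1+|\xi|)^\gamma$ in a stable system, and by $C(1+|\xi|+\sqrt t)^\gamma$ in a critical one. In particular $\pi_c$ has a finite moment of order $p_0$. Iteration proves (a).

By Lemma 2.2, the probability in (b) is at most $\int\prod\bar F(s_i+x)\,d\Pi_n$, so (b) follows from (a).

For (c), apply the renewal-reward theorem to each factor $\mathcal K$, starting with the last. Its convergence is uniform for bounded initial states, and (a) supplies uniform integrability. ∎

## 3 Asymptotic analysis of the idle time

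In this section $t\to\infty$, and all limits are uniform for bounded $|\xi|$.

**Lemma 3.1.** *Let $1\le n\le\rho$ and $\Lambda(t)=\int_0^tQI\,dv$. Then $E_\xi\Lambda(t)\le C(1+t)$ for all $\xi$, and $\Lambda(t)/t\to n/\mu$ in $L^1$.*

**Proof.** For $\mu=\infty$ we have $\Lambda=0$. For $\mu<\infty$, the process $\int I(v-)\,dB(v)$ has compensator $\rho\mathcal I+\mu\Lambda$. By (2.1), this gives the bound, and the two differ by $O(\sqrt t)$ in $L^2$. By Lemma 2.1(b), (2.2) and (2.6), both $\mathcal I(t)$ and $B(t)-nt$ are $O(\sqrt t)$ in $L^2$. It remains to show that the expected number of starts with $I(v-)\ge2$ is $o(t)$.

Call a completion *close* if another occurs within time $\epsilon$ of it. *Mark* a service if its length is within $\epsilon$ of zero, or of the residual time of a service in progress at its start. Given the past, a service is marked with probability at most
$$c\,\sup_xP\{|S_1-x|\le\epsilon\},$$
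which tends to $0$ with $\epsilon$ because $F$ is continuous. If two services end within $\epsilon$ of each other, the one that started later is marked, unless both are initial. Considering consecutive completions, we see that the number of close completions is at most $c$ plus four times the number of marked services.

Server labels do not matter, so suppose that the server idle longest is always taken. A start with $I(v-)\ge2$ then ends an idle period that is initial, or is longer than $\epsilon$, or begins at a close completion. At most $\mathcal I(t)/\epsilon$ idle periods are longer than $\epsilon$. Let $t\to\infty$ and then $\epsilon\to0$. ∎

**Lemma 3.2.** *Consider the $k$-server system. If $k/\mu=0$, then $E_\xi\mathcal I(t)$ converges, uniformly in $\xi$, to a bounded limit. Otherwise $E_\xi\mathcal I(t)\le C\log(2+t)$ for all $\xi$, and*
$$E_\xi\mathcal I(t)\sim\frac{k}{\mu\theta}\log t .$$

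**Proof.** The case $k=0$ is trivial. For $k\ge1$, $Q(v)$ is at least $A(v)$ minus $k$ renewal counts. Hence $P\{Q(v)\le(1-\epsilon)\theta v\}\le C_\epsilon v^{-p/2}$ for all $\xi$. This is integrable at infinity, which settles the case $\mu=\infty$, where $I>0$ forces $Q=0$.

For $\mu<\infty$ the same estimate gives
$$E[\mathcal I(2t)-\mathcal I(t)]\le C_\epsilon t^{1-p/2}+\int_t^{2t}\frac{dE\Lambda(v)}{(1-\epsilon)\theta v}.$$
By Lemma 3.1, the left side is bounded and its upper limit is at most $k\log2/(\mu\theta)$. By (2.2) and Lemma 2.1(b), $Q(v)/v\to\theta$ in probability, uniformly on $[t,2t]$. Since $d\mathcal I=d\Lambda/Q$ when $Q>0$, Fatou's lemma gives the matching lower limit. Sum over dyadic intervals. ∎

For the critical system we use the following case of Theorem 5.4 of Kurtz and Protter (1991) [8]. Suppose that $X_t=K_t+\int\sigma(X_t(v-))\,dW_t(v)$ with $\sigma$ continuous, that the $W_t$ are martingales with $\sup_tE[W_t](v)<\infty$ for each $v$, and that $(K_t,W_t)\Rightarrow(K,W)$. If the limiting equation has a global solution that is locally unique in law, then $X_t$ converges weakly to it.

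**Lemma 3.3.** *Let $n=\rho$. Both $Q(t\,\cdot)/\sqrt{\rho\beta_2t}$ and $Y(t\,\cdot)/\sqrt{\rho\beta_2t}$ converge weakly to the Bessel process of dimension $\delta$ started at $0$. Moreover, uniformly in all $\xi$,*
$$E_\xi Q(t)=\Theta_\delta(\tfrac12)\sqrt t+(1+|\xi|)\,o(\sqrt t),$$
$$\int_{b\le t}|\zeta|\,\mathcal K(\xi;db,d\zeta)=\tfrac23\rho\,\Theta_\delta(\tfrac12)\,t^{3/2}+(1+|\xi|)\,o(t^{3/2}).$$

**Proof.** By (2.2),
$$Y^2=|\xi|^2+2\Lambda+2\int R\,d\mathcal I+[M]+2\int Y(v-)\,dM(v).$$
The third term is $o(t)$ in probability, by (2.6) and Lemma 2.1(b). The bracket $[M](t)$ equals $A(t)+\sum_{i\le B(t)}(S_i-1)^2$ plus a martingale of variance $O(t)$. Thus $[M](t)/t\to\rho\beta_2$. The largest jump of $M$ has mean $O(t^{1/p})$. By the martingale central limit theorem [4, Theorem 7.1.4], $M(t\,\cdot)/\sqrt{\rho\beta_2t}$ converges to a Brownian motion $W$.

Lemma 3.1 and the quoted theorem show that $Y^2(t\,\cdot)/(\rho\beta_2t)$ converges to the solution of
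$$dX=\delta\,dv+2\sqrt{|X|}\,dW,\qquad X(0)=0.$$
This is the squared Bessel equation, for which pathwise uniqueness holds. By (2.6), $Q$ has the same limit as $Y$.

The variable $X(1)$ is $\chi^2_\delta$, and $E(\rho\beta_2\chi_\delta^2)^x=\Theta_\delta(x)$. A start at time $v$ leaves a state with $|\zeta|=Y(v-)+O(1)$, and $B(tv)/t\to\rho v$. The two expansions follow for bounded $|\xi|$ by uniform integrability. The bound $\|\sup_{v\le t}Y(v)\|_p\le C(1+|\xi|+\sqrt t)$ extends them to all $\xi$. ∎

## 4 Reduction to $d$ long services

Let $V(\xi)$ be the expected time during which $L>j$, from state $\xi$ until the next start of a service longer than $u$. Then
$$V(\xi)=\int_0^\infty\tilde E_\xi\bigl[F(u)^{B(t)};L(t)>j\bigr]dt.\tag{4.1}$$
Palm inversion at the starts of such services gives
$$P\{L_\mu>j\}=\rho\int\pi_c(d\zeta)\int_u^\infty V(\zeta\oplus x)\,F(dx).\tag{4.2}$$

Put $t_1=j/(8c)$. Let $\ell=d$ if $\rho$ is not an integer, and $\ell=m$ if it is. When fewer than $\ell$ servers are blocked, the others form a stable system.

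**Lemma 4.1.** *(a) For a large constant $C_*$, the part of (4.1) with $t>C_*(j+q+r_{(\ell)})$ is negligible. In particular $V(\xi)\le C(j+q+r_{(\ell)})$.*

*(b) If $q\le u$ and $r_{(d)}\le t_1$, then $\tilde P_\xi\{L(t)>j\}\le C\bigl((u+\sqrt{r_{(\ell)}})/j\bigr)^{p'}$ for all $t$.*

**Proof.** For all $\epsilon$ below a fixed $\epsilon_0$, the integrand in (2.3) is at most $2c$ before time $r_{(d)}$. It is at most $\epsilon\rho$ between $r_{(d)}$ and $r_{(\ell)}$, and at most a constant $-2\gamma<0$ afterwards.

(a) Take $\epsilon=\epsilon_0$. For the stated $t$, the first and third terms inside the supremum add up to at most $-\gamma(t-v)$. Thus $\|Q(t)\|_{p'}\le Cu$. Since $B\ge A-Q$, the integrand of (4.1) is at most
$$C(u/j)^{p'}e^{-\bar F(u)\rho t/2}+C(u/t)^{p'}.$$
Its integral over $t>j$ is negligible.

(b) Take $\epsilon=\min(\epsilon_0,(1+r_{(\ell)})^{-1/2})$. Use (2.4) before time $r_{(\ell)}$ and (2.5) afterwards. Then $Q(t)$ is at most $2ct_1=j/4$ plus a variable of $L^{p'}$ norm $O(u+\sqrt{r_{(\ell)}})$. ∎

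Call $\zeta$ *bad* if $q>u$ or $r_{(d)}>u$. Split (4.2) as $P_1+P_2+P_3$, as follows.

- $P_3$ is the contribution of bad $\zeta$.
- $P_1$ is the contribution where $\zeta$ is not bad and $\zeta\oplus x$ has $d$ residual times above $t_1$. One of these is necessarily $x$.
- $P_2$ is the rest. Lemma 4.1(b) applies to it.

Let $\tau=1$ in cases (i) and (ii) of Theorem 1, $\tau=1/2$ in case (iii), and $\tau=0$ in case (iv). In every case $d/\ell\le2-\tau$.

**Lemma 4.2.** *If $P\{L_\mu>j\}=O(j^{-\gamma})$ with $1<\gamma\le\alpha$, then $P_3=O(j^{-\gamma-\tau-\eta})$.*

**Proof.** By the hypothesis and Lemma 2.3(b), the bad set has $\pi_c$-measure $O(u^{-\gamma})$. The integral of $q$ over it is $O(u^{1-\gamma})$. The integral of $r_{(\ell)}$ over it is at most
$$C\int_0^\infty\min\bigl(u^{-\gamma},x^{-\ell(a-1)}\bigr)dx\le Cu^{-\gamma+d/\ell}.$$
Since $V(\zeta\oplus x)\le C(j+q+x+r_{(\ell)}(\zeta))$, we obtain $P_3=O(u^{-a-\gamma}j^{2-\tau})$. This suffices when $\eta(a+\alpha+1)\le a-2$. ∎

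**Lemma 4.3.** *If $\rho\ne c-1$, then $P_2=o(j^{-\alpha-1})$. If $\rho=c-1$, then $P_2\sim\rho\kappa\,\Theta_\delta(a-1)\,j^{-\alpha}/(a-1)$.*

**Proof.** For non-integer $\rho$, Lemma 4.1 shows that $P_2$ is negligible.

Let $\rho$ be an integer and put $y=r_{(m)}(\zeta\oplus x)$. The part with $y\le u^2$ is negligible. Otherwise
$$V\le Cy\min\bigl(1,(\sqrt y/j)^{p'}\bigr),\tag{4.3}$$
up to a negligible term. By Lemma 2.3(b), the set $\{y>v\}$ has mass at most $C(u^{-a}+v^{-1})v^{-m(a-1)}$ in (4.2). The term with $u^{-a}$ accounts for $r_{(m)}(\zeta)>v$. Summing over dyadic $v$ gives $P_2=O(j^{-2m(a-1)})$, to which that term contributes $o(j^{-2m(a-1)})$. If $m\ge2$, then $2m(a-1)>\alpha+1$, as required.

Let $m=1$, so that $\rho=c-1$ and $\alpha=2(a-1)$. We have just seen that only the part with $y=x$ matters. Fix $\zeta$ and let $x/j^2\to v\in(0,\infty)$. Until time $x$ the other servers form the critical system. The probability that they start a service longer than $u$ is $O(j^2\bar F(u))=o(1)$. By Lemmas 4.1(a) and 2.1(b), the time after $x$ contributes $O(j)$ to $V$. Lemma 3.3 therefore gives
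$$V(\zeta\oplus x)/j^2\to\int_0^vP\{\rho\beta_2t\chi_\delta^2>1\}\,dt.$$
The bound (4.3) justifies integration over $\zeta$ and $x$. Hence
$$P_2\sim\rho\kappa j^{-\alpha}\int_0^\infty t^{-a}P\{\rho\beta_2t\chi_\delta^2>1\}\,dt=\frac{\rho\kappa\,\Theta_\delta(a-1)}{a-1}\,j^{-\alpha}.\qquad∎$$

Call a $k$-server state *small* if its orbit size and all its residual times are at most $u$. Put $s=(s_1,\dots,s_m,0)$. By Lemma 2.2,
$$P_1=\rho\int_{\zeta\text{ small}}W(s,\zeta)\,\Pi_m(db,d\zeta),\qquad W(s,\zeta)=\int_{x_i>s_i+t_1}V(\zeta\oplus(x-s))\prod_{i=1}^dF(dx_i).\tag{4.4}$$

## 5 Second order approximation for the time spent above level $j$

For $s\in(0,\infty)^d$ define
$$G(s)=\int_{(0,\infty)^d}U(r)\prod_{i=1}^da\kappa(s_i+r_i)^{-a-1}\,dr .$$
This function is homogeneous of degree $1-da$, and
$$G\le C\sum_is_i\prod_is_i^{-a},\qquad 0<-\partial_iG\le CG/s_i,\qquad|\partial_i\partial_lG|\le CG/(s_is_l).\tag{5.1}$$
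For a number $y$, $s+y$ means that $y$ is added to every coordinate.

Now fix the ages $s$ and a small state $\zeta$. Let $\nu$ be the product of the measures $\nu_i(x,\infty)=\kappa(s_i+x-\omega)^{-a}$. For a function $\phi(t,r)$, put
$$H^\phi(t,w)=\int\phi\,1\Bigl\{\sum_i(t-r_i)^+\le w\Bigr\}\,d\nu,$$
$$\langle\phi\rangle(y)=\int H^\phi(t,\theta t-y)\,dt=\iint_{f\ge y}\phi\,d\nu\,dt .$$
Write $H=H^1$. The path $f$ reaches $y$ only if all $r_i\ge y/\theta$. Shifting time by $y/\theta$ therefore gives
$$\langle1\rangle(y)=G(s+y/\theta-\omega).\tag{5.2}$$

To express the errors, let $t_2=j/(2\theta)$, $T=u^2$, $g=(1-\theta)t+j$, and
$$\mathcal E(t)=\sum_{l=1}^d(s_l+g)^{-a}\prod_{i\ne l}(s_i+t)^{-a},\qquad \mathcal R(s)=\int_{t_2}^T\frac{t}{j^2}\,\mathcal E(t)\,dt+\int_{T/2}^\infty\mathcal E(t)\,dt .$$
Finally, put
$$z=|\zeta|+E_\zeta\mathcal I(t_1),\qquad \iota_i(t,r)=\int_{\min(r_i,t)}^t\frac{dv}{\mu f(v,r)},\qquad\iota=\sum_i\iota_i ,$$
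where the expectation refers to the $k$-server system. Note that $z=O(u)$.

**Theorem 2.** *Let Assumption A hold.*

*(a) Uniformly in $s$ and small $\zeta$,*
$$W(s,\zeta)=G(s+(j-z)/\theta)+O(\mathcal R(s)).$$

*(b) In case (i) of Theorem 1, uniformly for bounded $s/j$ and $|\zeta|$,*
$$\begin{aligned}W(s,\zeta)={}&G(s+j/\theta)-\partial_y\bigl\langle z+c-\tfrac12+\theta\omega-\tfrac12\rho\beta_2+\iota\bigr\rangle(j)\\&+\tfrac12\partial_y^2\bigl\langle\rho\beta_2t-(\beta_2-1)f\bigr\rangle(j)+o(j^{-da}).\end{aligned}$$

We first record bounds on $H$ for $t\ge t_2$ and $0\le w\le\theta t-j/3$. As a function of $w$, $H$ is the convolution of the distribution functions
$$H_i(w)=\kappa(s_i+t-w-\omega)^{-a}1\{w\ge0\}.$$
Let $h(t,w)$ be its density with respect to the measure $\varpi$ that consists of Lebesgue measure and a unit mass at $0$.

The event defining $H$ forces all $r_i\ge g/3$, and all but one $r_i\ge t/2$. Each differentiation of $H_i$ costs a factor of at most $C/g$. Hence
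$$H\le C\mathcal E,\qquad h(t,w)\le C\mathcal E/j\ \ (w>0),\qquad|\partial_t^nh|\le Ch/j^n\ \ (n=1,2).\tag{5.3}$$
In particular, $G(s+j/\theta)/j$, $\mathcal E(t_2)$ and the total mass of the measure defining $W$ are all $O(\mathcal R)$. Events of negligible probability can therefore be ignored up to time $T$.

### 5.1 Comparison with independent renewal processes

Write $r_i=x_i-s_i>t_1$ for the residual times of the blocked servers $1,\dots,d$. The set $\{r_{(\ell)}>t\}$ has measure $O(\mathcal E(t))$. By Lemma 4.1(a), times $t>T$ contribute $O(\int_T^\infty\mathcal E)$ to $W$. For $t_2\le t\le T$, the factor $F(u)^{B(t)}$ is $1-o(t/j^2)$ w.o.p.

Apply (2.3) with $\epsilon=1/u$, noting that $\sup_{v\le t}(f(t)-f(v))=f(t)^+$ by concavity. Together with the lower bound from (2.2), this shows that w.o.p.
$$|L(t)-f(t,r)^+|\le j^{1-\eta/2}\qquad\text{for all }t\le T.\tag{5.4}$$
Thus only pairs $(t,r)$ with $f(t,r)\ge j/2$ matter. For them $t\ge t_2$, and w.o.p. $Q\ge\theta t_1/2$ throughout $[t_1,t]$.

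After time $t_1$, give each server its own sequence of truncated service times $S_{i,n}$ and its own unit exponential variables $e_{i,n}$. An idle server is seized by a retrial at rate $\mu Q/I$. Its $n$th idle period ends when the integral of this rate reaches $e_{i,n}$, or earlier if an arrival takes the server. On the event just described, this period lasts at most $Ce_{i,n}/j$. For $\mu=\infty$ it has length zero.

For an i.i.d. sequence with partial sums $\Sigma_n$, put $N_i(v)=\#\{n\ge0:\Sigma_n\le v\}$. Counting completions shows that $L(t)$ lies between two processes of the form
$$X(t)-\sum_{i\le d}N_i(t-r_i),\tag{5.5}$$
where
$$X(t)=Q(t_1)+c+A(t)-A(t_1)-\sum_{i>d}N_i\bigl(t-t_1-R_i(t_1)\bigr)$$
and $R_i(t_1)$ is the residual time of server $i$. The lower process uses the intervals $S_{i,n}$. The upper one uses $S_{i,n}+Ce_{i,n}/j$.

In both, the interval $S'$ has mean $m'=1+O(1/j)$ and a bounded $p$th moment, and $\|\Sigma_n-m'n\|_{p'}\le C(\sqrt n+u)$. Both processes equal $f(t,r)+o(j)$ w.o.p. on $[t_2,T]$. The process $X$ is independent of $r_1,\dots,r_d$ and $N_1,\dots,N_d$. We treat the two processes at once.

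The truncated and untruncated $k$-server systems can be coupled up to time $t_1$, except with probability $O(j\bar F(u))=o(1/j)$. Since $\mathcal I(t_1)\le j$, (2.2) gives $\tilde E_\zeta Y(t_1)=\theta t_1+z+o(1)$ for that system. Lemma 2.1(b) and the usual moment bounds for renewal counts then give
$$\|X(t)-\theta t-z\|_p\le C\sqrt t,\qquad\|X(t)-\theta t\|_{p'}\le Cu\qquad(t_2\le t\le T).\tag{5.6}$$
The second bound also holds on $[t_1,t_2]$.

### 5.2 The blocked servers

For an integer $n\le\theta t-j/2$, let $\mathcal H(t,n)$ be the integral of $P\{\sum_{i\le d}N_i(t-r_i)\le n\}$ against the measure defining $W$. The corresponding integral of the probability that (5.5) exceeds $j$ is $E\,\mathcal H(t,X(t)-j-1)$, up to an event of negligible probability. Put
$$n_+=\#\{i\le d:r_i<t\},\qquad w_+=\sum_{i\le d}(t-r_i)^+.$$

**Lemma 5.1.** *For $t_2\le t\le T$,*
$$\mathcal H(t,n)=H(t,n+\tfrac12)+O(t\mathcal E/j^2).$$
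*For the lower process, if $s/j$ is bounded and both $t$ and $n$ are of order $j$, then*
$$\mathcal H(t,n)=H(t,n+\tfrac12)-\tfrac12\beta_2\,\partial_wH^{n_+}(t,n)+\tfrac12(\beta_2-1)\,\partial_w^2H^{w_+}(t,n)+o(\mathcal E/j).\tag{5.7}$$

**Proof.** For $n<0$, both $\mathcal H(t,n)$ and $H(t,n+\frac12)$ vanish. For $n\ge0$, the measure of $\{N_i(t-r_i)\le n\}$ is exactly
$$E\,\bar F\bigl(s_i+\max(t_1,t-\Sigma_n)\bigr).$$
Here $t-n\ge j/2$. The variable $\Sigma_n-n$ has mean $O(t/j)$ and second moment $O(t)$, and it is $o(j)$ w.o.p. By Assumption A and Taylor's formula, the measure is $H_i(n)(1+O(t/j^2))$. For the lower process and $t=O(j)$, the mean is $o(1)$, and the measure is
$$H_i(n)+\tfrac12(\beta_2-1)\,nH_i''(n)+o(H_i(n)/j).\tag{5.8}$$

On the integers, $H_i$ is the distribution function of $\lceil(t-r_i)^+\rceil$ under $\nu_i$. Let $H^\circ$ be the convolution of these lattice distributions. Convolution preserves inequalities between distribution functions, so $\mathcal H=H^\circ(1+O(t/j^2))$. Also $H(t,(n-d)^+)\le H^\circ(t,n)\le H(t,n)$. With (5.3), this proves the first claim.

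For the second claim, consider the part of $\nu$ on which $n_+\ge1$ specified coordinates are below $t$. Since $n$ is an integer, the rounding of one of them does not affect the event. The other rounding errors are asymptotically uniform on $(0,1)$, because $\nu$ has a density that varies on the scale $j$. Hence
$$H^\circ=H+\tfrac12\partial_wH-\tfrac12\partial_wH^{n_+}+o(\mathcal E/j).$$

Let $H_{-i}$ be the convolution with $H_i$ omitted. Replacing the factors one at a time and using (5.8), we get
$$\mathcal H-H^\circ=\tfrac12(\beta_2-1)\sum_i\int_{[0,n]}(n-v)H_i''(n-v)\,H_{-i}(dv)+o(\mathcal E/j).$$
Since $wH_i''=(wH_i')'-H_i'$, the sum equals $\partial_w^2H^{w_+}-\partial_wH^{n_+}$. Adding the last two displays gives (5.7). ∎

### 5.3 Crossing a level

For an integer $N$ with $j\le N\le\theta T-j/2$, put
$$t_N=\frac{N-\frac12-z-c+\frac12k\beta_2}{\theta},\qquad D_N(t)=P\{X(t)\ge N\}-1\{t\ge t_N\}.$$
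Let $\sigma^2=\theta+k\beta_2$. By (5.6), $D_N$ is negligible on $[t_1,T]$ outside the window $|t-t_N|\le j^{1-\eta/2}$. The same moment bounds for renewal counts make $\int_T^\infty|D_N|$ negligible. The integrals in the next lemma are over this window.

**Lemma 5.2.** *We have $\int D_N\,dt=O(N/j)$ and $\int|t-t_N||D_N|\,dt=O(N)$. In case (i) of Theorem 1, for the lower process and bounded $N/j$ and $|\zeta|$,*
$$\int D_N\,dt\to-\frac{\sigma^2}{2\theta^2},\qquad\int(t-t_N)D_N\,dt\sim-\frac{\sigma^2t_N}{2\theta^2}.\tag{5.9}$$

**Proof.** By (5.6), $|D_N(t)|\le C\min(1,(\sqrt N/|t-t_N|)^p)$. Since $p>2$, this proves the second bound.

In case (i), $\mathcal I(t_1)$ is bounded in probability. Thus $(X(t)-\theta t)/\sqrt t$ is asymptotically normal with variance $\rho+k(\beta_2-1)=\sigma^2$. Dominated convergence on the scale $\sqrt j$ gives the second relation in (5.9).

To evaluate $\int D_N$, let $R(t)$ now be the sum of the forward recurrence times of the $k$ renewal processes in $X$. Apply Dynkin's formula to $1\{X<N\}(N-X-R/m')$, whose mean tends to $0$ as $t\to\infty$. This gives
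$$\Bigl(\rho-\frac k{m'}\Bigr)E\int_{t_1}^\infty1\{X<N\}\,dt=N-c-z-\theta t_1+\frac{\Xi}{m'}+o(1).$$
Here $\Xi$ is the expected sum of $R(t-)$ over the jumps $N-1\to N$, minus the same sum over the jumps $N\to N-1$. Provided that $\Xi$ is bounded, it follows that
$$\theta\int D_N\,dt=\tfrac12k\beta_2-\tfrac12-\Xi+O(N|m'-1|)+o(1).\tag{5.10}$$

*Boundedness of $\Xi$.* From any state, the expected time that $X$ spends at a given level is at most
$$\int_0^\infty P\Bigl\{A(t)\le\sum_{i>d}N_i(t)\Bigr\}dt\le C .$$
Upward jumps occur at rate $\rho$, and upward and downward crossings of an edge alternate. So the number of crossings of any edge has bounded mean from every state. By the strong Markov property it also has a bounded second moment.

In particular, the expected number of renewal intervals that begin at a given level $n$ is bounded. An interval of length $S'$ that begins there contains a crossing of the edge $\{N-1,N\}$ only if it contains at least $|N-n|-1$ jumps. Its number of jumps is stochastically bounded by a variable of mean $C(1+S')$. Summing over $n$ gives
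$$E\sum_{\text{crossings}}R_i(t-)1\{R_i(t-)>K\}\le CE[S'(1+S');S'>K]+o(1).$$
The $o(1)$ covers the initial intervals, which end by time $t_1+u$. Thus $\Xi=O(1)$, and (5.10) proves the first bound.

*The limit of $\Xi$.* By these estimates, we may first cap the recurrence times at $K$ and keep only the crossings at times $t=t_N+x\sqrt j$ with $|x|\le K'$, and afterwards let $K'$ and $K$ grow. By coupling, we may give the intervals the law $F$.

Condition on the history up to $t_1$ and on the renewal processes. Only the Poisson increment in $X(t)$ remains random. By its local limit theorem, $\sqrt j$ times the conditional probability of $X(t)=N$, or of $X(t)=N-1$, is bounded and equals $\varphi(\theta x+\chi)+o_P(1)$, uniformly in $|x|\le K'$. Here $\varphi$ is a normal density, and $\chi$ is a tight variable that does not depend on $x$. The integral of $\varphi(\theta x+\chi)$ over all $x$ is $1/\theta$.

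Since $F$ is non-lattice, the key renewal theorem shows that averages over intervals of length $\epsilon\sqrt j$ converge in probability to their stationary values. Once the cap is removed, the time average of $R$ is $k\beta_2/2$. The sum of $R(t-)$ over renewals grows at rate $k(k-1)\beta_2/2$. Consequently
$$\Xi\to\frac{(\rho k-k(k-1))\beta_2}{2\theta}=\frac{k\beta_2(\theta+1)}{2\theta}.$$
Substitution in (5.10) completes the proof. ∎

### 5.4 A proof of Theorem 2(a)

By Lemma 5.1, it suffices to integrate $E\,H(t,X(t)-j-\frac12)$ over $[t_2,T]$. Put $N(w)=\lceil j+\frac12+w\rceil$. Up to events of negligible probability, this integral is
$$\int\varpi(dw)\int_{(w+j/2)/\theta}^Th(t,w)\,P\{X(t)\ge N(w)\}\,dt .\tag{5.11}$$

Replace the probability by $1\{t\ge t_{N(w)}\}$ and the upper limit by $\infty$. The values $w>\theta T-2j$ and $t>T$ cost $O(\int_{T/2}^\infty\mathcal E)$. For every other $w$, Lemma 5.2 and (5.3) bound the cost by $Ch(t_N,w)N/j$, with $N=N(w)$. Its integral against $\varpi$ is $O(\mathcal R)$.

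Since $\theta t_{N(w)}=j-z+w+O(1)$, what remains is $\langle1\rangle(j-z+O(1))$. Now apply (5.1) and (5.2). ∎

### 5.5 A proof of Theorem 2(b)

In case (i), the error bounds above contribute $O(K^{2-da}j^{-da})+o(j^{-da})$ on $t>Kj$. We may therefore use dominated convergence on the scale $j$.

*The lower process.* The function $N(w)-j-1-w$ is periodic with mean zero, and it vanishes at the atom $w=0$. Replacing the probability in (5.11) by the indicator thus gives
$$\langle1\rangle\bigl(j+\tfrac12-z-c+\tfrac12k\beta_2\bigr)+o(j^{-da}).$$
By (5.9) and (5.3), the contribution of $D_N$ is
$$-\frac{\sigma^2}{2\theta^2}\int\partial_t(th)(t_{N(w)},w)\,\varpi(dw)+o(j^{-da})=\tfrac12\partial_y^2\langle\sigma^2t\rangle(j)+o(j^{-da}).$$
The functions $H^{n_+}$, $H^{w_+}$ and $\partial_wH^{w_+}$ vanish at $w=0+$. Hence the two correction terms of (5.7) integrate to
$$\tfrac12\beta_2\,\partial_y\langle n_+\rangle(j)+\tfrac12(\beta_2-1)\,\partial_y^2\langle w_+\rangle(j).$$

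Now $n_+=\theta-\partial_tf$, and $\partial_tf$ integrates to zero over $\{t:f\ge y\}$. So $\langle n_+\rangle=\theta\langle1\rangle$. Also $w_+=\theta t-f$, whence
$$\sigma^2t+(\beta_2-1)w_+=\rho\beta_2t-(\beta_2-1)f.$$
With (5.2), these terms give the claimed formula without $\iota$. For $\mu=\infty$ the lower process is $L$ itself and $\iota=0$, so this case is proved.

*Idle times when $k=0$ and $\mu<\infty$.* Here $X$ is the same in the two bounding processes, so Lemma 5.1 still supplies domination.

Let $t=O(j)$ and $f(t,r)\ge j/2$. W.o.p., all idle periods in $(t_1,t]$ are shorter than $j^{-1/2}$ and their total length is $O(1)$. Hence w.o.p. only $o(j)$ of them contain an arrival. Two of them can overlap only if they begin at close completions. By the marking argument of Lemma 3.1 and Azuma's inequality, w.o.p. only $o(j)$ of them overlap another. By the Cauchy–Schwarz inequality, the sum of $e_{i,n}/j$ over all these exceptional periods is $o(1)$.

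Any other idle period, say the $n$th of server $i$, begins at time $r_i+n+o(j)$. By (5.4), its length is $(1+o(1))e_{i,n}/(\mu f(r_i+n,r))$. So w.o.p. the total idle time of server $i$ is $\iota_i(t,r)+o(1)$.

Thus $L(t)$ is the lower process with $r_i$ replaced by $r_i+\iota_i+o(1)$. By Assumption A, the quantile transform that carries the law of $r$ to $\nu$ also moves each $r_i$ by $o(1)$. By monotonicity, all these $o(1)$ terms can be bounded by constant shifts $\pm\epsilon$. Such shifts change the integral below by $O(\epsilon\mathcal E/j)$, so we omit them.

Let $n=\theta t-j+o(j)$ be of order $j$, and put $P_n(r)=P\{\sum N_i(t-r_i)\le n\}$. On $\{f\ge j/2\}$, the field $\boldsymbol\iota=(\iota_i)$ is homogeneous of degree zero, piecewise smooth, and Lipschitz in $r$ with constant $O(1/j)$. Near the boundary of this set, $P_n$ is negligible. Writing $\nu$ also for the density, a change of variables gives
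$$\int P_n(r+\boldsymbol\iota)\,\nu\,dr=\int P_n(r)\bigl(\nu-\operatorname{div}(\nu\boldsymbol\iota)\bigr)dr+o(\mathcal E/j).$$
On the scale $j$, $P_n$ converges almost everywhere to $1\{w_+<n\}$. By the divergence theorem, the new term is $\partial_wH^\iota(t,n)+o(\mathcal E/j)$. It is added to (5.7), and it integrates to $-\partial_y\langle\iota\rangle(j)$. ∎

## 6 Second order asymptotic expansion of the tail probability of $L_\mu$

We now integrate Theorem 2 in (4.4). Put
$$J=\int_{(0,\infty)^m}G(s+1)\,db,\qquad J_n=\int G(s+1)\big|_{b_n=0}\prod_{i\ne n}db_i .$$
By homogeneity, $\rho^d\int G(s+j/\theta)\,db=\rho^d\theta^\alpha Jj^{-\alpha}$.

To evaluate $J$, let $\bar G(s)=\int U(r)\prod(s_i+r_i)^{-a}dr$. Integrating over the ages gives $m!\,J=-\kappa^d\partial_d\bar G(1,\dots,1)$. The function $\bar G$ is symmetric and homogeneous of degree $1-\alpha$. Euler's identity therefore gives $d!\,J=\kappa^d(\alpha-1)\bar G(1,\dots,1)$, that is,
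$$\rho^d\theta^\alpha J=C_0 .$$

Below, $G$ and $G'=\sum_{i\le d}\partial_iG$ are evaluated at $s+j/\theta$ unless an argument is shown.

**Remainders.** By Lemma 2.3(a), $\int\mathcal E(t)\,d\Pi_m\le Cg^{-a}t^{-m(a-1)}$. For non-integer $\rho$, $g$ is comparable with $t$. For integer $\rho$ we have $g=j$, and in case (iii) $m(a-1)>2$. Hence, for small $\eta$,
$$\int\mathcal R\,d\Pi_m=\begin{cases}O(j^{-\alpha-1}),&\rho\ne c-1,\\ o(j^{-\alpha}),&\rho=c-1.\end{cases}\tag{6.1}$$

By Lemma 3.2, $z=|\zeta|+O(\log j)$. Theorem 2(a) and (5.1) give, for every $\zeta$,
$$1\{\zeta\text{ small}\}\,W=G-zG'/\theta+O\bigl(\mathcal R+G\,(|\zeta|/u)^{p_0}\bigr).\tag{6.2}$$
By Lemma 2.3(a), the last term integrates to $O(j^{-\alpha}u^{-p_0})$ in cases (i) and (ii), and to $O(j^{-\alpha}(\sqrt j/u)^{p_0})$ in case (iii). Each is $o(j^{-\alpha-\tau})$.

**Service starts and arrivals.** Since $dB=dA-dQ$,
$$E_\zeta\int\phi\,dB=\rho\int\phi\,dt+q\,\phi(0)+\int\phi'(t)\,E_\zeta Q(t)\,dt .$$
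Apply this to the factors of $\Pi_m$, starting with the last. With $G_n=\int G\,db_{n+1}\cdots db_m$, we obtain
$$\rho\int G\,d\Pi_m=C_0j^{-\alpha}+\sum_{n=1}^m\rho^{d-n}\int\Bigl\{q\,G_n(b,0)+\int_0^\infty\partial_tG_n(b,t)\,E_\zeta Q(t)\,dt\Bigr\}\Pi_{n-1}(db,d\zeta).\tag{6.3}$$
Here $|\partial_tG_n|\le CG_n/(j+t)$. By Lemmas 2.1 and 2.3(a), the $n$th term is $O(j^{-\alpha-1})$ if $c-n>\rho$, and $O(j^{-\alpha-1/2})$ if $c-n=\rho$.

**Case (i).** In the $n$th term of (6.3), the time averages of $E_\zeta Q(t)$ converge to $\bar q_{c-n}$. By Lemma 2.3(c), $q$ averages to $\bar q_{c-n+1}$. The term is therefore
$$-C_0j^{-\alpha-1}\Bigl(\frac\theta\rho(\bar q_{c-n}-\bar q_{c-n+1})\frac{J_n}J+o(1)\Bigr).$$

Let $[\phi]$ be the mean of $\phi(t,r)$ under the probability measure proportional to
$$1\{f(t,r)>1\}\,r_d^{-1}\prod_ir_i^{-a}\,dr\,dt.$$
In the correction terms of Theorem 2(b), the shift $\omega$ in $\nu$ can be dropped. If $\phi$ is symmetric in $r$ and homogeneous of degree $\gamma$, integration over the ages then gives
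$$\rho^d\int\langle\phi\rangle(y)\,db=C_0\,[\phi]\,y^{\gamma-\alpha}.$$
Taking $\phi=1$ shows that $[f]=\alpha/(\alpha-1)$. The means $[t]$ and $[\iota]$ are finite, because the density of $t$ is $O(t^{-\alpha-1})$ and $\iota\le Ct$.

By Lemmas 3.2 and 2.3(c), $z$ averages to
$$\bar z=\int\bigl(|\zeta|+E_\zeta\mathcal I(\infty)\bigr)\pi_{k+1}(d\zeta),$$
which equals $\bar q_1$ when $\rho<1$. Now integrate Theorem 2(b) using Lemma 2.3(c). Large values of $s/j$ and $|\zeta|$ are controlled by (6.2) and Lemma 2.3(a). We obtain $P_1=C_0j^{-\alpha}(1+c_L/j+o(1/j))$, where
$$\begin{aligned}c_L={}&\alpha\Bigl(\bar z+c-\frac12+\theta\omega-\frac{\rho\beta_2}2+[\iota]\Bigr)+\frac{\alpha(\alpha-1)}2\rho\beta_2[t]\\&-\frac{\alpha^2}2(\beta_2-1)-\frac\theta\rho\sum_{n=1}^{d-1}(\bar q_{c-n}-\bar q_{c-n+1})\frac{J_n}J .\end{aligned}\tag{6.4}$$

**Case (ii).** All corrections in (6.2) and (6.3) are $O(j^{-\alpha-1})$, except the one that contains $E_\zeta\mathcal I(t_1)$. By Lemma 2.3(c) and homogeneity,
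$$-\frac\rho\theta\int G'\,d\Pi_m\sim\alpha C_0j^{-\alpha-1}.$$
Lemma 3.2 now gives
$$P_1=C_0j^{-\alpha}\Bigl(1+\Bigl(\frac{\alpha k}{\mu\theta}+o(1)\Bigr)\frac{\log j}j\Bigr).$$

**Case (iii).** Here $\theta=1$, and only the last factor of $\Pi_m$ is critical. Two terms have order $j^{-\alpha-1/2}$: the term $n=m$ of (6.3), and $-\rho\int|\zeta|G'\,d\Pi_m$. Insert the two expansions of Lemma 3.3, integrating by parts in $b_m$ for the second. The errors are $o(j^{-\alpha-1/2})$ by (5.1) and Lemma 2.3(a). By Lemma 2.3(c), the two terms add up to
$$\rho^m\,\Theta_\delta(\tfrac12)\int\sqrt{b_m}\,\Bigl(\sum_{i<d}\partial_iG-\rho G'\Bigr)db+o(j^{-\alpha-1/2}).$$
Thus $P_1=C_0j^{-\alpha}\bigl(1+(c_B\Theta_\delta(\frac12)+o(1))j^{-1/2}\bigr)$, where
$$c_B=-\frac1J\int\sqrt{b_m}\,\Bigl(\partial_dG+\Bigl(1-\frac1\rho\Bigr)\sum_{i<d}\partial_iG\Bigr)(s+1)\,db .\tag{6.5}$$
The integral converges because $m(a-1)>2$. The constant is positive because $\rho\ge1$ and every $\partial_iG<0$.

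**Case (iv).** For small $\zeta$, Theorem 2(a) gives $W=G(1+o(1))+O(\mathcal R)$. Choose $0<\gamma<\min(1,2(a-2))$. By Lemma 2.3(a), the integral of $G$ over the other $\zeta$ is $O(j^{-\alpha}(\sqrt j/u)^\gamma)$. With (6.1) and (6.3), this gives $P_1\sim C_0j^{-\alpha}$.

**Completion of the proof of Theorem 1.** In every case we have shown that $P_1+P_2=O(j^{-\alpha})$. By Lemma 2.1(a), $P\{L_\mu>j\}=O(j^{-\gamma})$ with $\gamma=p_0$. Lemma 4.2 improves any such exponent $\gamma\le\alpha$ to $\min(\alpha,\gamma+\eta)$. After finitely many steps we reach $\gamma=\alpha$, and then $P_3=o(j^{-\alpha-\tau})$. The expansions of $P_1$, together with Lemma 4.3, prove the theorem. ∎

## 7 Concluding remarks and numerical results

For $c=1$, formula (6.4) can be compared with the result of the transform method. Here $\theta=\rho$ and $\alpha=a-1$. The known mean orbit size [5] and elementary integration give
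$$\bar z=\frac{\rho^2}{1-\rho}\Bigl(\frac{\beta_2}2+\frac1\mu\Bigr),\qquad[t]=\frac1{1-\rho}\Bigl(\frac{a-1}{(a-2)\rho}-1\Bigr),\qquad[\iota]=\frac{\rho}{a\mu(1-\rho)}.$$
Hence
$$c_L=(a-1)\Bigl(\frac a2+\rho\omega+\frac{\rho^2\beta_2}{1-\rho}+\frac{\rho(\rho+1/a)}{\mu(1-\rho)}\Bigr).$$
This agrees with Theorem 1 of [11], except that $a/2$ replaces $a/2-1$. The difference comes from the Poisson mixing formula in Section 5 of [11]. That formula uses the Erlang density of order $j+2$, and so evaluates $P\{L_\mu>j+1\}$.

At $\rho=c-1$ the effect of retrials can be large. Take $c=2$, $\rho=1$ and $\bar F(t)=(1+t/2)^{-3}$. Then $\kappa=8$, $\beta_2=4$ and $C_0=48$, and Theorem 1(iv) gives
$$P\{L_\mu>j\}\sim\bigl(48+64\,\delta(\delta+2)\bigr)j^{-4},\qquad\delta=1+\frac1{2\mu}.$$

| $\mu$ | $\delta$ | $\lim j^4P\{L_\mu>j\}$ | $\lim P\{L_\mu>j\}/P\{L_\infty>j\}$ |
|---|---|---|---|
| $\infty$ | 1 | 240 | 1.00 |
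| 1 | 1.5 | 384 | 1.60 |
| 0.5 | 2 | 560 | 2.33 |
| 0.2 | 3.5 | 1280 | 5.33 |
| 0.1 | 6 | 3120 | 13.00 |

We have not identified the term after the leading one at $\rho=c-1$; this would require a rate of convergence in Lemma 3.3. Service times with infinite variance are not covered. For $c\ge2$, the constant $c_L$ contains stationary means for which no general closed form is known, whereas the constants in cases (ii)–(iv) depend on $F$ only through $a$, $\kappa$ and $\beta_2$.
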